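# Successive Pruning as Distributional Robustness: A Tabular Limit and Overestimation Bounds without Realizability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successively pruned Q-learning bootstraps from the minimum of the last $K$ iterates of one Q-function. We show that, for large $K$, this minimum protects against a change of distribution. Let $H$ be the effective horizon and $m$ the batch size.

1) In a finite MDP with synchronous sampling and a constant step size, the pruned table solves a distributionally robust MDP up to an explicit error, provided actions are fixed or greedy for that table. For full backups, the ambiguity set is the Kullback–Leibler (KL) ball of radius $(\log K)/m$.

2) A one-sided version holds for any bounded function approximator whose mean prediction on its training distribution exceeds the mean label by at most $\varepsilon$. A one-parameter correction enforces this with $\varepsilon=\tilde O(H/\sqrt m)$, and neither realizability nor Bellman completeness is needed. With independent batches from a fixed distribution, the expected time-averaged overestimation of policies within divergence $\rho$ of the data vanishes as $m\to\infty$ if $\log K\ge(m+2)\rho+\sqrt m$. The exponent $m\rho$ is sharp.

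3) With on-policy batches and coverability coefficient $C$, this overestimation is at most $H\varepsilon+4CH^2/K$, and the second term is tight. Double, averaged and ensemble targets with short memory have no such guarantee.

## KEYWORDS

Q-learning; Overestimation; Robust MDP; Function Approximation; Erdős–Rényi Law

## 1 INTRODUCTION

Q-learning [24] fits action values to targets built from its own predictions. The target maximizes over actions, so upward errors are selected and fed back [21]. The usual remedies maintain several Q-functions [8, 16, 22]. Xue, Zhang and Dong [28] proposed instead to evaluate the selected action by the smallest of its last $K$ values. They report gains with neural networks on Atari and MuJoCo.

Their theory treats a single backup with independent errors, and tabular convergence with fixed $K$ and vanishing step sizes. It leaves open what pruning does when errors persist, as they do with a constant step size or a misspecified network.

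Our answer starts from the fact that each past Q-function was fitted to a different batch. Among $K$ batches of size $m$, some look as if they were drawn from any given distribution within divergence about $(\log K)/m$ of the data. The minimum retains the downward correction made by each such batch. It is therefore pessimistic for distributions from which the learner never sampled.

Section 2 fixes notation and Section 3 collects the tools. Section 4 treats tables and Section 5 treats general approximators. Section 6 gives matching examples. The contributions are as follows:

- **The tabular limit.** For synchronous updates with constant step size $\alpha$ and $\alpha K$ large, we identify the robust MDP that pruning solves (Theorem 1). For the original action rule of [28], started near $Q^*$ with unique optimal actions, we obtain the exact leading bias in the small-radius regime (Corollary 1).
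- **An overestimation bound without realizability.** Our main result, Theorem 2, allows general state and action spaces, any actor, and any bounded learner that is calibrated on its own training distribution. The required $K$ is polynomial for on-policy data under coverability, and exponential in $m\rho$ for off-policy data. Theorem 3 treats greedy policies with an idealized replay buffer.
- **Sharpness.** Neither requirement on $K$ can be improved in general. Under the on-policy assumptions, no ensemble size compensates for a short memory (Propositions 1 and 2).

**Related Work.** Averaged-DQN [2] uses the mean of past networks, and Maxmin Q-learning [16] uses the minimum of an ensemble. An et al. [1] interpret an ensemble minimum as a standard-deviation penalty, using a Gaussian approximation for one backup. Schmitt-Förster and Sutter [19] control bias with an explicitly robust estimator. Robust MDPs [10, 18] can be learned by Q-learning variants designed to estimate the robust backup [13, 23]. Here robustness arises from an update that mentions no divergence, although we claim no advantage in sample complexity over those methods.

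The probability behind Section 4 is the Erdős–Rényi law [7], which has weighted versions [14]. We prove the finite-sample form that the feedback loop requires. The small-radius expansion in Lemma 1 is of a known type [15].

With function approximation, guarantees for fitted Q-iteration and target networks involve the inherent Bellman error [4, 17]. Pessimistic and minimax methods assume realizability of values or density ratios, often together with completeness [11, 25, 27]. Dong et al. [6] assume that a state aggregation approximately represents $Q^*$. Theorem 2 assumes nothing about what the approximator can represent.

Its proof borrows the average Bellman error identity [12, 27], coverability [26], and the device of charging errors to decreases of an estimate, as in Delayed Q-learning [20]. Minima over past iterates also enforce monotonicity in linear MDPs [9]. The new step is to combine this charging argument with a change of measure applied to the learning algorithm itself.

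## 2 MARKOV DECISION PROCESS

An MDP has standard Borel spaces $S$ and $A$, an initial law $d_0$, and a discount factor $\gamma\in[0,1)$. A *model* $P$ assigns to each pair $(s,a)$ a law $P_{s,a}$ for the reward $r\in[0,1]$ and next state $s'$. Put $H=1/(1-\gamma)$. All functions and procedures are assumed measurable.

For a stationary policy $\pi$, let $J_P(\pi)$ be its expected discounted return. Let $q^{\pi,P}$ be the law of $(s,a,r,s')$ when $(s,a)$ follows the normalized discounted occupancy of $\pi$. We write $Q^*,V^*,\pi^*,J^*$ for the optimal quantities of the true model.

Given Q-functions $Q_n$ with values in $[0,H]$ and policies $\pi_n$, define

$$M_n=\min(Q_n,\dots,Q_{n-K+1}),\qquad Y_n(s)=E_{a\sim\pi_n(s)}M_n(s,a),\qquad \hat J_n=E_{d_0}Y_n .$$

This is the sliding window of [28, Eq. (10)]. The functions with $n\le0$ are the initialization. Three action rules will appear:

- **(G)** $\pi_n$ is greedy for $M_n$.
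- **(F)** $\pi_n$ is a fixed policy $\pi$.
- **(O)** $\pi_n$ is greedy for $Q_n$, as in [28].

## 3 ANALYSIS OF MAXIMIZATION BIAS

### 3.1 Overestimation as an average residual

Let $q=q^{\pi_n,P}$. The law of $s$ under $q$ equals $(1-\gamma)d_0$ plus $\gamma$ times the law of $s'$. Also $E_qM_n(s,a)=E_qY_n(s)$ and $J_P(\pi_n)=H\,E_qr$. Therefore

$$\hat J_n-J_P(\pi_n)=H\,E_q[g_n],\qquad g_n=M_n(s,a)-r-\gamma Y_n(s'). \tag{1}$$

Thus overestimation is one signed average, taken under a distribution that may differ from the data.

Two standard facts [3] let us change distribution. First, data processing gives

$$R'(E)\ge1-\delta\quad\Longrightarrow\quad R(E)\ge\exp\Big(-\frac{\mathrm{KL}(R'\|R)+\log2}{1-\delta}\Big). \tag{2}$$

Second, if $R=\bigotimes_iR_i$ and $R_i^E$ are the marginals of $R(\cdot\mid E)$, then

$$\sum_i\mathrm{KL}(R_i^E\|R_i)\le\log\frac1{R(E)}. \tag{3}$$

The use of (3) for tail bounds is due to Csiszár [5].

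### 3.2 Worst-case expected value estimation

Fix a step size $\alpha\in(0,1]$ and a batch size $m$. Put $w_i=\alpha(1-\alpha)^i$ for $i\ge0$, and

$$\beta=\frac\alpha m,\qquad v=\frac1m\sum_iw_i^2=\frac{\beta}{2-\alpha}\le\beta .$$

For a law $p$ and a budget $\ell\ge0$, define the ambiguity set

$$U_\ell(p)=\Big\{\sum_{i\ge0}w_ip_i:\ m\sum_{i\ge0}\mathrm{KL}(p_i\|p)\le\ell\Big\}.$$

By convexity, this set lies in the KL ball of radius $\beta\ell$. For $\alpha=1$ it equals the KL ball of radius $\ell/m$.

Let $X\in[0,H]$ have mean $\bar x$ and variance $\sigma^2$ under $p$. Its robust penalty is

$$D(\ell)=\bar x-\inf_{p'\in U_\ell(p)}E_{p'}X .$$

**Lemma 1.** *The function $D$ is concave and nondecreasing, with $D(0)=0$. Moreover,*

$$D(\ell)\le H\sqrt{\beta\ell/2},\qquad \big|D(\ell)-\sigma\sqrt{2v\ell}\big|\le2H\beta\ell .$$

*Proof.* See Appendix A.1.

## 4 SUCCESSIVELY PRUNED Q-LEARNING

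In this section $S$ and $A$ are finite. To compare history with ensembles, we allow $N$ tables that share one target. The case $N=m=1$ with rule (O) is the algorithm of [28] with synchronous sampling and a constant step size.

> **Algorithm 1: Synchronous pruned Q-learning**
>
> Initialize $Q_n^i$ in $[0,H]$ for $n\le0$ and $1\le i\le N$. For $n=0,1,\dots$:
>
> 1. Set $M_n=\min_{i\le N}\min_{0\le j<K}Q^i_{n-j}$ and form $Y_n$.
> 2. For every $i$ and $(s,a)$, draw $m$ fresh independent samples $(r_k,s_k')\sim P_{s,a}$.
> 3. Set $Q^i_{n+1}(s,a)=(1-\alpha)Q^i_n(s,a)+\frac\alpha m\sum_k\big(r_k+\gamma Y_n(s_k')\big)$.

Throughout the section, assume

$$\alpha K\ge1,\qquad L:=\log(N\alpha K)\ge2. \tag{4}$$

### 4.1 Bias analysis

We first freeze the target. Let $\bar X_t$, $t\in\mathbb Z$, be independent means of $m$ independent copies of $X$. Put $Z_t=\sum_iw_i\bar X_{t-1-i}$. Take $N$ independent copies of this process, and let $Z_n^{\min}$ be their minimum over the times $n-K<t\le n$.

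**Lemma 2.** *Assume (4). Let $I$ be an interval of $K$ integers and let $u\ge1$. With probability at least $1-5e^{-u}$,*

$$\max_{n\in I}\big|Z_n^{\min}-(\bar x-D(L))\big|\le H\sqrt\beta\,\big(\sqrt{\log L}+5u\big).$$

*Proof.* See Appendix A.2.

### 4.2 Convergence to a robust MDP

Let $Q^L$ solve the robust Bellman equation

$$Q^L(s,a)=\inf_{p\in U_L(P_{s,a})}E_p\big[r+\gamma V^L(s')\big].$$

Here $V^L(s)=\max_aQ^L(s,a)$ under (G), and $V^L(s)=E_{a\sim\pi(s)}Q^L(s,a)$ under (F). The right side is a $\gamma$-contraction, so the solution exists and is unique.

**Theorem 1.** *Assume (4) and use rule (G) or (F). For every $n\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|M_n-Q^L\|_\infty\le2H^2\sqrt\beta\Big(\sqrt{\log L}+10\log\frac{10H|S||A|}{\delta}\Big)+H\exp\Big(-\frac{\lfloor n/(2K)\rfloor}{2H}\Big).$$

*Proof.* Extend the samples to negative times. For each table and pair, let $Z_t^i(s,a)$ be the process of Section 4.1 with $X=r+\gamma V^L(s')$, driven by the algorithm's own samples. For this choice, $\bar x-D(L)=Q^L(s,a)$. Define

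$$\Delta_t=\max_i\|Q_t^i-Z_t^i\|_\infty,\qquad \xi_t=\|Z_t^{\min}-Q^L\|_\infty,\qquad e_t=\|M_t-Q^L\|_\infty .$$

We always have $\Delta_t\le H$. Under either rule, $\|Y_t-V^L\|_\infty\le e_t$. Hence, for $t\ge0$,

$$e_t\le\xi_t+\max_{t-K<j\le t}\Delta_j,\qquad \Delta_{t+1}\le(1-\alpha)\Delta_t+\alpha\gamma e_t. \tag{5}$$

Put $u=\log(10H|S||A|/\delta)$. For each $k\ge0$ and each pair, apply Lemma 2 on $(n-(k+1)K,\,n-kK]$ with parameter $u+k/H$. Since $\sum_ke^{-k/H}\le2H$, with probability at least $1-\delta$ we have

$$\xi_t\le a_0+b_0\frac{n-t}{KH}\qquad\text{for all }t\le n,$$

where $a_0=H\sqrt\beta(\sqrt{\log L}+5u)$ and $b_0=5H\sqrt\beta$.

Let $\bar\Delta_t$ and $\bar\xi_t$ denote maxima over $[t,n]$. Put $\theta=(1-\alpha)^K\le1/e$ and $\zeta=1-(1-\theta)/H$. Iterating (5) for $K$ steps gives

$$\bar\Delta_t\le\zeta\,\bar\Delta_{t-2K}+(1-\theta)\,\bar\xi_{t-K}\qquad(K\le t\le n).$$

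Apply this $k_0=\lfloor n/(2K)\rfloor$ times, starting from $t=n-K$. Then

$$e_n\le a_0+H\zeta^{k_0}+(1-\theta)\sum_{k\ge0}\zeta^k\Big(a_0+b_0\frac{2k+2}{H}\Big)\le H\zeta^{k_0}+2Ha_0+4Hb_0 .$$

The claim follows from $\zeta\le e^{-1/(2H)}$ and $u\ge2$. ∎

The robust MDP depends on $N$ and $K$ only through $N\alpha K$. In this sense, each stretch of $1/\alpha$ past iterates is worth one independent table. For $\alpha=N=1$ and $(\log K)/m\to\rho>0$, the limit is the KL-robust MDP of radius $\rho$.

The restriction on the action rule is necessary. Take $\gamma=0$ and $\alpha=1$, and offer a sure reward $0.4$ or a fair coin. For large $m$, rule (O) selects the coin, although its pruned value is below $0.4$ when $\rho$ is large. For small radii, however, (O) is covered locally.

**Corollary 1.** *Assume (4), and use rule (O) with $N=1$. Suppose each state has a unique optimal action, with action gap at least $\Gamma>0$. Suppose the initial tables are within $\Gamma/4$ of $Q^*$. Let $P^*$ be the transition matrix of $\pi^*$, and let $\sigma(s)^2=\mathrm{Var}(r+\gamma V^*(s')\mid s,\pi^*(s))$.*

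*Fix the MDP, and let $L\to\infty$ with $\beta L\to0$. If $2K(1+H\log(1/\beta))\le n\le K/\beta$, then*

$$\frac{Y_n-V^*}{\sqrt{2vL}}\longrightarrow-(I-\gamma P^*)^{-1}\sigma\qquad\text{in probability.}$$

*Proof.* Run rule (F) with $\pi^*$ on the same samples. The error $Q_t-Q^*$ is the sum of three terms:

- the initial error, with weight $(1-\alpha)^t$;
- $\gamma$ times an average of earlier values of $Y_j-V^*$, with the remaining weight;
- a weighted sum of the independent centered variables $r+\gamma V^*(s')-Q^*(s,a)$.

By Hoeffding's inequality, the third term is at most $\Gamma/(12H)$ in absolute value for all pairs and all $t\le n$, except with probability

$$2n|S||A|\exp\big(-\Gamma^2/(72H^4\beta)\big).$$

This tends to zero because $n\le e^L/\beta^2$ and $\beta L\to0$. Since $\max(\Gamma/4,\gamma\Gamma/3)+\Gamma/(12H)\le\Gamma/3$, induction gives $\|Q_t-Q^*\|_\infty\le\Gamma/3$. Rule (O) then selects $\pi^*$, so the two runs coincide.

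Theorem 1 now gives $Y_n-V^L=o_P(\sqrt{\beta L})$. Subtracting Bellman equations gives $V^*-V^L=(I-\gamma P^*)^{-1}\mathbf D$, where $\mathbf D(s)$ is the penalty of $r+\gamma V^L(s')$ at $(s,\pi^*(s))$. The first bound of Lemma 1 yields $\|V^*-V^L\|_\infty=O(\sqrt{\beta L})$. The second then yields $\mathbf D=\sqrt{2vL}\,\sigma+O(\beta L)$. ∎

For single-sample updates, the scale of this bias is $\sqrt{\alpha\log(\alpha K)}$.

## 5 GENERALIZED TO OFF-POLICY ALGORITHMS

We return to general spaces and a single sequence $Q_n$. In round $n$, a policy $\pi_n$ and a data law $\mu_n$ on transitions are chosen in any way from the past. The learner receives $m$ independent transitions from $\mu_n$, with labels $r+\gamma Y_n(s')$, and returns $Q_{n+1}:S\times A\to[0,H]$. It may be randomized and may use its entire past.

### 5.1 Successively pruned DQN

**Definition.** The learner is *$(\varepsilon,\delta)$-calibrated*, where $\delta\le1/2$, if the following holds for every past and every law $q\ll\mu_n$. When its batch is drawn from $q$, with probability at least $1-\delta$,

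$$E_q\big[Q_{n+1}(s,a)-r-\gamma Y_n(s')\big]\le\varepsilon. \tag{6}$$

This constrains one average under the training distribution. Pointwise errors and extrapolation are unrestricted. Any learner can be made calibrated, whatever its complexity.

**Lemma 3.** *Let $m$ be even. Fit any $f:S\times A\to[0,H]$ on half the batch. Output $(f-\hat c)_+$, where $\hat c\ge0$ is the least number for which the mean prediction on the other half is at most the mean label there. This learner is $(2H\sqrt{\log(1/\delta)/m},\,\delta)$-calibrated.*

*Proof.* Condition on $f$, write $y$ for the label, and let $\varepsilon$ be the stated tolerance. The function $\varphi(c)=E_q[(f-c)_+-y]$ is continuous and nonincreasing, with $\varphi(H)\le0$. If $\varphi(0)\le\varepsilon$, there is nothing to prove.

Otherwise choose $c_0$ with $\varphi(c_0)=\varepsilon$. Failure of (6) implies $\hat c<c_0$. The held-out mean of $(f-c_0)_+-y\in[-H,H]$ is then nonpositive. By Hoeffding's inequality, this has probability at most $e^{-m\varepsilon^2/(4H^2)}=\delta$. ∎

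The next lemma holds however erratically the networks change.

**Lemma 4.** *Over any $K$ consecutive rounds, the total decrease and the total increase of $M_n(s,a)$ are each at most $H$.*

*Proof.* For $t\le n\le t+K$, write $M_n=\min(F_n,F_n')$, where

$$F_n=\min_{n-K<j\le t}Q_j,\qquad F_n'=\min_{t<j\le n}Q_j,$$

and an empty minimum equals $H$. Then $F_n$ is nondecreasing and $F_n'$ is nonincreasing. Each decrease of $M_n$ is at most the decrease of $F_n'$, and each increase is at most the increase of $F_n$. Both sums telescope. ∎

We compare $\hat J_n$ with the value of $\pi_n$ in a model $P_n$. This may be the true model, or one chosen adversarially from the past before round $n$ draws its batch.

**Theorem 2.** *Let the learner be $(\varepsilon,\delta)$-calibrated. Put $q_n=q^{\pi_n,P_n}$ and $G_n=\hat J_n-J_{P_n}(\pi_n)$. Fix $\rho,\kappa\ge0$, $C\ge1$, and a probability law $\nu$ on $S\times A$. Call round $n$ covered if:*

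*1) $\mathrm{KL}(q_n\|\mu_n)\le\rho$;*

*2) $E_{q_n}h\le C\,E_\nu h+\kappa$ for every $h:S\times A\to[0,H]$.*

*Then, for every interval $I$ of $K$ consecutive rounds,*

$$E\sum_{n\in I,\ n\text{ covered}}\big(G_n-H(\varepsilon+\kappa)\big)_+\ \le\ 4CH^2e^{m\rho/(1-\delta)} .$$

*If $K=\infty$, the same bound holds for the sum over all rounds.*

*Proof.* Condition on the past at a covered round. Let $\mathcal E$ be the event, determined by the batch and the learner's randomness, that (6) holds with $q=q_n$.

If the batch came from $q_n$, then $\mathcal E$ would have probability at least $1-\delta$. The divergence between that experiment and the actual one is at most $m\rho$. By (2), the actual probability of $\mathcal E$ is at least

$$p_0=\tfrac14e^{-m\rho/(1-\delta)}.$$

On $\mathcal E$, identity (1) and the inequality $M_{n+1}\le Q_{n+1}$ give

$$\frac{G_n}{H}-\varepsilon\le E_{q_n}[M_n-Q_{n+1}]\le E_{q_n}(M_n-M_{n+1})_+\le C\,E_\nu(M_n-M_{n+1})_++\kappa .$$

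Consequently,

$$E\big[E_\nu(M_n-M_{n+1})_+\,\big|\,\text{past}\big]\ge\frac{p_0}{CH}\big(G_n-H(\varepsilon+\kappa)\big)_+ .$$

Sum over the covered rounds in $I$ and take expectations. By Lemma 4, the left side is at most $H$. For $K=\infty$, the sequence $M_n$ is nonincreasing, so its total decrease over all rounds is at most $H$. ∎

**Corollary 2.**

*1) (Fixed off-policy data.) Let $\mu_n=\mu$ and $m\ge2$. Let the learner be $(2H\sqrt{(\log m)/m},\,1/m)$-calibrated, as in Lemma 3. If $\log K\ge(m+2)\rho+\sqrt m$, then*

$$E\,\frac1K\sum_{n\in I}(G_n)_+\,\mathbf 1\{\mathrm{KL}(q_n\|\mu)\le\rho\}\le\frac{H^2\big(2\sqrt{\log m}+\rho+4\big)}{\sqrt m}.$$

*2) (On-policy data.) Let $P_n=P$ and $\mu_n=q^{\pi_n,P}$, and let the learner be $(\varepsilon,\delta)$-calibrated. If the occupancy of every $\pi_n$ is at most $C\nu$, then*

$$E\,\frac1K\sum_{n\in I}(G_n)_+\le H\varepsilon+\frac{4CH^2}{K}.$$

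*For $K=\infty$, we have $\limsup_nG_n\le H\varepsilon$ almost surely.*

*Proof.* For part 1, suppose $\mathrm{KL}(q_n\|\mu)\le\rho$. The Donsker–Varadhan inequality gives

$$\lambda E_{q_n}[h/H]\le\rho+\log E_\mu e^{\lambda h/H}\le\rho+(e^\lambda-1)E_\mu[h/H].$$

Take $\lambda=\sqrt m$, and let $\nu$ be the state-action marginal of $\mu$. Condition 2 holds with $C=e^{\sqrt m}/\sqrt m$ and $\kappa=H\rho/\sqrt m$. Apply Theorem 2, using $m/(1-1/m)\le m+2$.

For part 2, take $\rho=\kappa=0$. When $K=\infty$, the series in Theorem 2 is almost surely finite, so its terms tend to zero. ∎

In part 2 one may take $C$ to be the coverability coefficient [26]. It is at most $|S||A|$ in a finite MDP and can be finite on infinite spaces. The algorithm never uses $\nu$.

### 5.2 Combined with actors and replay

Theorem 2 places no restriction on $\pi_n$. It therefore covers rule (O), a separately trained actor, and an actor with smoothing noise. It also covers clipped double critics [8], because the minimum of two critics is calibrated whenever one of them is.

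Replay data are usually far from the current occupancy. For greedy policies, the exponential cost can still be avoided if the recall is much longer than the buffer. We idealize a buffer of $W$ rounds as independent sampling from the mixture of the last $W$ occupancies.

**Theorem 3.** *Let $A$ be finite, use rule (G), and let the learner be $(\varepsilon,\delta)$-calibrated. Put $q_n=q^{\pi_n,P}$ and $\mu_n=\frac1W\sum_{i<W}q_{n-i}$ for $n\ge W-1$. Suppose the occupancy of every $\pi_n$ is at most $C\nu$. For every interval $I$ of $K$ rounds starting no earlier than $W-1$,*

$$E\,\frac1K\sum_{n\in I}\big(\hat J_n-J_P(\pi_n)\big)\le H\varepsilon+\frac{2C|A|H^2W}{K}. \tag{7}$$

*Suppose also that $Q_j(s,\pi^*(s))\ge V^*(s)$ for $j\le0$, and that for all $n$ and $s$,*

$$Q_{n+1}(s,\pi^*(s))\ge\min\big\{V^*(s),\,E[r+\gamma Y_n(s')\mid s,\pi^*(s)]\big\}-\varepsilon'. \tag{8}$$

*Then*

$$E\,\frac1K\sum_{n\in I}\big(J^*-J_P(\pi_n)\big)\le H(\varepsilon+\varepsilon')+\frac{2C|A|H^2W}{K}.$$

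*Proof.* With conditional probability at least $1/2$, (6) holds for $q=\mu_n$. On that event, $E_{\mu_n}g_n-\varepsilon\le C\,E_\nu(M_n-M_{n+1})_+$. As in Theorem 2, Lemma 4 gives

$$E\sum_{n\in I}E_{\mu_n}g_n\le K\varepsilon+2CH. \tag{9}$$

Fix a lag $i<W$. Since $|g_n|\le H$,

$$\sum_{n\in I}\big(E_{q_n}g_n-E_{q_{n-i}}g_n\big)\le2iH+\sum_{j:\ j,\,j+i\in I}E_{q_j}(g_j-g_{j+i}).$$

Here $g_j-g_{j+i}=(M_j-M_{j+i})(s,a)+\gamma(Y_{j+i}-Y_j)(s')$. Each one-step change is counted at most $i$ times in the sum. By Lemma 4, the first term contributes at most $CiH$.

For the second term, rule (G) gives

$$Y_{j+i}-Y_j\le\sum_a(M_{j+i}-M_j)_+(\cdot,a).$$

Also, $\gamma$ times the law of $s'$ under $q_j$ is at most the law of $s$, which is at most $C$ times the state marginal of $\nu$. By Lemma 4, this term contributes at most $C|A|iH$.

The total for lag $i$ is thus at most $4C|A|iH$. Averaging over $i$ gives $2C|A|H(W-1)$. Adding (9) and using (1) proves (7).

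Finally, suppose $Q_j(s,\pi^*(s))\ge V^*(s)-H\varepsilon'$ for all $s$ and $j\le n$. Then $Y_n\ge V^*-H\varepsilon'$, and (8) extends the hypothesis to $n+1$, because $\gamma H+1=H$. Hence $\hat J_n\ge J^*-H\varepsilon'$ for every $n$. Combining this with (7) completes the proof. ∎

Condition (8) concerns only downward errors at optimal actions. Subject to calibration, upward errors of any size are allowed everywhere, and their cost decays as $1/K$.

## 6 EXAMPLES

### 6.1 History cannot be replaced by an ensemble

Take one state, $\gamma\in(0,1)$, and actions $0,\dots,C-1$. Action $0$ pays $1/2$. The others, called *decoys*, pay $0$. Policies are deterministic and data are on-policy, so every occupancy is at most $C$ times the uniform law.

The learner always predicts the correct value $H/2$ for action $0$. If a decoy was just played, it fits that label exactly. It predicts $H$ for every other decoy. The initial functions equal $H/2$ at action $0$ and $H$ elsewhere.

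This models a network that forgets what it is not being trained on. It is $(0,0)$-calibrated and satisfies (8) with $\varepsilon'=0$.

**Proposition 1.**

*1) Let $K\le C-2$, and fit any number of networks per round. Consider any method that selects and evaluates actions by scores lying between the smallest and largest predictions from the last $K$ rounds. Let ties favor the least recently played action. In every round, its estimate is $H$ and the true value of its policy is $0$.*

*2) For any $K$, use pruning with rule (G) and let ties favor action $0$. Over any $3K$ consecutive rounds, the average overestimation and the average policy loss are both at least*

$$\min\Big\{\frac H6,\ \frac{(C-1)H^2}{12K}\Big\}.$$

*Proof.* 1) Some decoy has not been played in the last $K$ rounds. Every stored network gives it the largest possible value $H$. The tie rule selects such a decoy.

2) Each play of a decoy multiplies its pruned value by $\gamma$. The only other change is a reset to $H$ after $K$ rounds without a play. A decoy is played only when its pruned value exceeds $H/2$. Such a round has overestimation and loss at least $H/2$, while both are zero when action $0$ is played.

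Suppose action $0$ is played in round $n$. Every decoy then has value at most $H/2$, so it stays unplayed until its reset, which occurs by round $n+K$. If action $0$ is played again in a round $n'\ge n+K$, each decoy has meanwhile been played $k$ times for some $k$ with $\gamma^k\le1/2$. Since $\gamma^k\ge1-k/H$, this forces $k\ge H/2$.

Among $3K$ consecutive rounds, either the first or last $K$ consist entirely of decoys, or the preceding argument applies. There are therefore at least $\min\{K,(C-1)H/2\}$ decoy rounds. ∎

Part 1 includes the Double DQN, Averaged-DQN, clipped double and Maxmin targets formed from these networks. Part 2 shows that the term $CH^2/K$ in Corollary 2 is tight up to a constant when $C\ge2$ and $K\ge CH$.

### 6.2 The off-policy exponent is sharp

Take one action and two absorbing states, $0$ and $1$, with reward equal to the state. The initial law is Bernoulli$(x)$ and the data law is Bernoulli$(y)$, where $0<x<y<1$. The true value is $Hx$. The occupancy has divergence $\rho=\mathrm{kl}(x\|y)$ from the data, and every $\rho>0$ arises in this way.

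The learner is least squares over constants, initialized at $H$. By Hoeffding's inequality, it meets the calibration condition of Corollary 2(1).

**Proposition 2.** *If $\limsup_{m\to\infty}(\log K)/m<\rho$, there is $c>0$ such that $\inf_n\Pr(\hat J_n-Hx\ge c)\to1$.*

*Proof.* Choose $x'\in(x,y)$ with $\mathrm{kl}(x'\|y)>\limsup(\log K)/m$. Then choose $k$ with $(1-\gamma^k)x'>x$.

We have $Q_{j+1}=\hat y_j+\gamma M_j$, where $\hat y_j$ is the mean reward in batch $j$. By Chernoff's bound, $\hat y_j\ge x'$ for all $\max(0,n-kK)\le j<n$, except with probability $kKe^{-m\,\mathrm{kl}(x'\|y)}\to0$.

On this event, induction on $i\le k$ gives $M_t\ge Hx'(1-\gamma^i)$ whenever $\max(0,n-(k-i)K)\le t\le n$. Taking $i=k$ proves the claim. ∎

If instead $\liminf(\log K)/m>\rho$, Corollary 2 makes the expected average overestimation vanish. The threshold is therefore $K=e^{m\rho+o(m)}$.

## 7 CONCLUSION

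Pruning over a long history makes Q-learning distributionally robust. For synchronous tables we identified the robust MDP. For general calibrated learners we bounded the overestimation without any assumption on expressive power. The necessary recall is polynomial for on-policy data under coverability, and exponential in $m\rho$ for fixed off-policy data.

Three directions remain open:

1. Our guarantees need much larger $K$ than the experiments of [28] use, so they do not explain the gains observed at small $K$.
2. We assume a sliding window and independent batches. Staggered target updates, Polyak averaging and finite replay buffers need separate arguments.
3. We do not know whether the factors $W$ and $|A|$ in Theorem 3 are necessary.

## A APPENDIX

### A.1 Proof of Lemma 1

The quantity $D(\ell)$ is the supremum of the linear functional $\sum_iw_i(\bar x-E_{p_i}X)$ under a convex constraint. This gives concavity and monotonicity, and $D(0)=0$ is immediate. Pinsker's inequality and Cauchy–Schwarz give $D(\ell)\le H\sqrt{v\ell/2}\le H\sqrt{\beta\ell/2}$.

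For the expansion we may assume $\sigma,\ell>0$. Put

$$\lambda_0=\sqrt{\frac{2\ell}{v\sigma^2}},\qquad \lambda=\frac{\lambda_0}{1+\lambda_0\beta H}.$$

Bernstein's bound states that $\log Ee^{t(\bar x-X)}\le t^2\sigma^2/(2(1-tH))$ for $0\le t<1/H$. Apply it with the Donsker–Varadhan inequality at $t=\lambda w_i/m$, and sum over $i$:

$$D(\ell)\le\frac\ell\lambda+\frac{\lambda v\sigma^2}{2(1-\lambda\beta H)}=\sigma\sqrt{2v\ell}+H\beta\ell .$$

Conversely, let $p_i$ have density $1+z_i$ with respect to $p$, where $z_i=\lambda w_i(\bar x-X)/m$. Then $|z_i|\le\lambda\beta H<1$. Taylor's theorem for $(1+z)\log(1+z)$ gives

$$m\sum_i\mathrm{KL}(p_i\|p)\le\frac{\lambda^2v\sigma^2}{2(1-\lambda\beta H)}=\frac{\lambda\lambda_0v\sigma^2}{2}\le\ell .$$

Hence $D(\ell)\ge\lambda v\sigma^2\ge\lambda_0v\sigma^2(1-\lambda_0\beta H)=\sigma\sqrt{2v\ell}-2H\beta\ell$. ∎

### A.2 Proof of Lemma 2

We use two consequences of Lemma 1: $D(\ell)/\ell$ is nonincreasing, and $D(L)/L\le H\sqrt{\beta/(2L)}$.

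**The minimum is not too low.** Put $h=\lfloor1/(\alpha L)\rfloor$ and $L'=L+\log(3L)+u$. For one copy and one block $[t,t+h]$, let $\mathcal E$ be the event that

$$\bar x-Z_j>(1+2/L)D(L')\quad\text{for some }j\text{ in the block.}$$

Suppose $\Pr(\mathcal E)>0$. The conditional mean of $\bar x-Z$ shrinks by the factor $1-\alpha$ per step, and $(1-\alpha)^h\ge1-1/L$. Conditioning at the first such $j$ gives

$$E[\bar x-Z_{t+h}\mid\mathcal E]>(1-1/L)(1+2/L)D(L')\ge D(L').$$

Now let $p_i$ be the average of the $m$ conditional sample laws at lag $i$. By (3) and convexity, $m\sum_i\mathrm{KL}(p_i\|p)\le\log(1/\Pr(\mathcal E))$. The left side above is therefore at most $D(\log(1/\Pr(\mathcal E)))$. Hence $\Pr(\mathcal E)\le e^{-L'}$.

The windows ending in $I$ span fewer than $2K$ times. Across all copies, they are covered by at most $N(2\alpha KL+1)\le3Le^L$ blocks. Thus, except with probability $e^{-u}$, every $n\in I$ satisfies

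$$\bar x-Z_n^{\min}-D(L)\le\frac{D(L)}{L}\big(2+2\log(3L)+2u\big)\le5uH\sqrt\beta .$$

**The minimum is not too high.** Let $t_0=\min I$. Each window ending in $I$ contains the $\lceil K/2\rceil$ times ending at $t_0$, or the $\lceil K/2\rceil$ times starting there. Fix one of these two half-windows, and put $\tau=\log(4eLu)$.

We show that, except with probability $2e^{-u}$, some copy at some time in this half-window satisfies

$$\bar x-Z_t\ge D(L)\Big(1-\frac{2+\tau}{L}\Big)-H\sqrt{\frac{\beta\log L}{2}}-H\sqrt{\frac{\beta u}{2}}. \tag{10}$$

If $\tau>L$, this follows from Hoeffding's inequality at a single time. Otherwise put $L''=L-\tau$ and $b=\lceil(\log L)/\alpha\rceil\le L/\alpha$.

Choose a sequence $(p_i)$ that is feasible for budget $L''$ and has objective at least $(1-1/L)D(L'')$. Its terms with $i\ge b$ contribute at most $(1-\alpha)^bD(L'')\le D(L'')/L$. Call time $t$ a *success* if

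$$\sum_{i<b}w_i(\bar x-\bar X_{t-1-i})\ge(1-2/L)D(L'')-H\sqrt{\beta(\log L)/2}.$$

If the samples at lag $i$ were drawn from $p_i$, Hoeffding's inequality would give success probability at least $1-1/L$. This change of law has divergence at most $L''$. Since $L''+\log2\le L-1$, inequality (2) gives actual success probability at least $e^{-L''}/(2e)$.

Take times spaced $b$ apart in the half-window, in every copy. They give at least $NK/(2b)\ge e^L/(2L)$ independent trials. All fail with probability at most $\exp(-e^\tau/(4eL))=e^{-u}$.

Examine the trials copy by copy, moving backward in time, and stop at the first success. The samples of that copy at lags $i\ge b$ have not been examined, so they are independent of this choice. By Hoeffding's inequality, their contribution to $\bar x-Z_t$ is at least $-H\sqrt{\beta u/2}$, except with probability $e^{-u}$. Together with $D(L'')\ge D(L)(1-\tau/L)$, this proves (10).

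For $L\ge2$ and $u\ge1$, we have $(2+\tau)/\sqrt{2L}+\sqrt{u/2}\le5u$. So (10) gives the required upper bound on $Z_n^{\min}$. The lower bound and the two half-windows have total failure probability at most $5e^{-u}$. ∎
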